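\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[a4paper,margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\med}{med}

\begin{document}
\title{Zeroth-order Stochastic Optimization with Low-rank Hessians:\\ Reaching the Optimal Rate $n/\eta^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a nonconvex finite sum on $\R^n$ whose components have Hessians of rank at most $r$ and can be accessed only through their values. Liu, Peng, Wang and Yu find a second-order $\eta$-stationary point with $O(n\eta^{-7/2})+\Ot(n^2r\eta^{-5/2})$ evaluations. Under further assumptions, variance reduction gives $\Ot(n\eta^{-3})$. Using only the assumptions of Liu et al., we prove that $\Ot(n\eta^{-2})$ evaluations suffice when $r=1$, and that this is optimal up to logarithms for $n\lesssim\eta^{-2}$. The whole nonconvex problem thus costs about as many evaluations as one accurate gradient estimate. The same bound holds for rank two when the Hessians of each component act in a fixed plane. For every rank we also obtain a bound that improves both terms of Liu et al. The results concern evaluations, not running time.
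\end{abstract}

\section{Introduction}

Many learning problems ask for a minimizer of an average of losses,
\begin{equation}\label{eq:obj}
\min_{x\in\R^n}F(x):=\frac1N\sum_{\xi=1}^N f_\xi(x).
\end{equation}
In the zeroth-order setting, one \emph{evaluation} returns $f_\xi(x)$ for a chosen index and point. We want an approximate second-order stationary point, at a cost independent of $N$.

\subsection{Low-rank Hessians and Their Ranges}

Liu, Peng, Wang and Yu \cite{LPWY} proposed to exploit the low rank of the component Hessians. Two families illustrate this structure.

\textbf{(M1)} A loss $\phi_\xi(\ip{z_\xi}{x})$ has a Hessian of rank at most one. This covers logistic regression, and also nonconvex models such as robust regression and classification with the sigmoid loss.

\textbf{(M2)} As a function of one weight matrix $W\in\R^{p\times q}$, the loss of a network on one example depends only on a vector $Wz_\xi$. Its Hessians act in a subspace of dimension at most $p$, while $n=pq$.

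The optimizer knows neither $\phi_\xi$ nor $z_\xi$, and $\nabla^2F$ may have full rank.

\subsection{The Key Question}

In the main theorem of \cite{LPWY}, low rank makes Hessian estimation cheaper, but the leading term $n\eta^{-7/2}$ does not benefit. By comparison, estimating $\nabla F$ within $\eta$ at a single point takes about $n\eta^{-2}$ evaluations.
\begin{quote}
\emph{Can low rank bring the cost of the entire optimization down to the cost of one gradient estimate?} \textbf{(Q)}
\end{quote}
We answer yes for rank one in every dimension, and for higher ranks under conditions given below.

\subsection{Our Approach}

Let $d$ bound the dimension of the span of all Hessian ranges of a single component. One may always take $d=n$, and a classical rigidity theorem gives $d=1$ when $r=1$.

\subsubsection{Estimating the Objective on a Ball}

A descent method may travel a distance $1/\eta$, drawing $\eta^{-2}$ samples per unit of length. For $d\le2$ we avoid following a path. We estimate $F$ within about $\eta R$ on a whole ball of radius $R$, minimize the estimate, and halve $R$.

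To learn one component at resolution $h$, we restrict it to a random subspace of dimension about $(R/h)^2$, find its nonlinear directions there, and tabulate it. This costs $\Ot(R^2/h^2)$ evaluations, with no polynomial dependence on $n$, and leaves a mean squared error $O(h^2)$. Combining resolutions gives an estimate that costs $\Ot(n+\eta^{-2})$ and is accurate at any given point with constant probability. The median of $\Ot(n)$ such estimates is accurate everywhere on the ball. Since gradients need not be bounded, each estimate is taken relative to one reference component.

\subsubsection{Cubic Newton Steps with Stored Samples}

For larger $d$ we keep the cubic Newton framework. Each stored sample receives its own Gaussian sketch, and its sketched gradient eventually costs only $\Ot(d)$ evaluations. We use many narrow sketches in directions of large variance, and few wide sketches in directions of small variance.

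\subsection{Prior Arts}

Ghadimi and Lan \cite{GL} find first-order stationary points with $O(n\eta^{-4})$ evaluations. Zeroth-order stochastic versions of the cubic Newton method \cite{NP} were analyzed in \cite{BG} and, for low rank, in \cite{LPWY}, which is the work closest to ours. Recursive variance reduction \cite{Fang,ZG,Arj} lowers the exponent to $3$ for derivative oracles. Zhang, Xiong and Gu \cite{ZXG} obtain the corresponding zeroth-order bound $\Ot(n\eta^{-3})$. Chen et al.\ \cite{Chen} show that, in high dimension and without a rank condition, the exponent $3$ is optimal even with full Hessians and reusable samples.

Another line of work replaces $n$ by a trace of the Hessian \cite{Mal,Yue,Aki}. For stochastic gradient descent this leads to the rate $\eta^{-4}$, which exceeds $n\eta^{-2}$ when $n\ll\eta^{-2}$. Random subspace cubic methods \cite{CST} exploit low rank of $F$ itself, which we do not assume. For \emph{convex} objectives, the exponent $2$ is known through recursive regularization \cite{AZ,Fos}.

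We borrow several tools. The shrinking balls are an algorithmic form of the Borwein--Preiss principle \cite{BP}, and resemble the schemes in \cite{AZ,Fos}. Combining resolutions is Heinrich's multilevel Monte Carlo method \cite{Hei}. Ridge directions are learned from finite differences in \cite{FSV}. Our gradient estimator uses length-squared sampling \cite{FKV}, directional medians of means \cite{LM}, and the idea of \cite{CN} of subsampling independent copies to answer adaptive queries. The binary-tree variance reduction appears in \cite{Chen}. The lower bound follows the use of Assouad's method in \cite{Duc}.

\subsection{Summary of Contributions}

\begin{center}
\begin{tabular}{lll}
\toprule
Result & Evaluations & Conditions beyond Assumptions \ref{as:lip}--\ref{as:var}\\
\midrule
\cite{LPWY} & $O(n\eta^{-7/2})+\Ot(n^2r\eta^{-5/2})$ & fourth moment of the Hessian noise\\
\cite{ZXG} & $\Ot(n\eta^{-3})$ & Lipschitz gradients, bounded noise\\
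Theorem \ref{thm:main} & $\Ot(n\eta^{-2})$ & $r=1$, or more generally $d\le2$\\
Theorem \ref{thm:cubic} & $\Ot(d\eta^{-3}+nd\eta^{-2})$ and $\Ot(n\eta^{-3}+nr\eta^{-2})$ & none\\
Theorem \ref{thm:lower} & $\Omega(n\eta^{-2})$, already for $r=1$ & $n\lesssim\eta^{-2}$\\
\bottomrule
\end{tabular}
\end{center}

Our main contribution is Theorem \ref{thm:main}, with the matching Theorem \ref{thm:lower}. There are two limitations. First, we count evaluations only, and Algorithm \ref{alg:ball} minimizes a known surrogate by a search that can take time exponential in $n$. Second, when $d$ is comparable to $n$, our leading term only matches that of \cite{ZXG}, though under weaker smoothness and noise assumptions.

\section{Notations and Conventions}

The index $\xi$ is uniform on $\{1,\dots,N\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $P_S$ for the orthogonal projection onto $S$, and $B(y,R)$ for a closed ball. The following are the hypotheses of the main theorem of \cite{LPWY}, without its fourth-moment condition.

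\begin{assumption}\label{as:lip}
Every $\nabla^2f_\xi$ is $L_2$-Lipschitz on $\R^n$.
\end{assumption}
\begin{assumption}\label{as:rank}
For some $1\le r\le n$, $\operatorname{rank}\nabla^2f_\xi(x)\le r$ for all $x$ and $\xi$.
\end{assumption}
\begin{assumption}\label{as:var}
$F(x_0)-\inf F\le\Delta$, and for all $x$,
\[
\E\|\nabla f_\xi(x)-\nabla F(x)\|^2\le\sigma_1^2,\qquad
\E\|\nabla^2f_\xi(x)-\nabla^2F(x)\|^2\le\sigma_2^2 .
\]
\end{assumption}

\begin{definition}
A point $x$ is second-order $\eta$-stationary if $\|\nabla F(x)\|\le\eta$ and $\nabla^2F(x)\succeq-\sqrt{L_2\eta}\,I$.
\end{definition}

Let $V_\xi$ be the span of the ranges of $\nabla^2f_\xi(x)$ over all $x$. Let $d\in[r,n]$ be an upper bound on every $\dim V_\xi$. Integrating the Hessian gives
\begin{equation}\label{eq:span}
\nabla f_\xi(x)-\nabla f_\xi(x')\in V_\xi\qquad\text{for all }x,x'.
\end{equation}

\paragraph{Scaling.} Put $\sigma=\max\{\sigma_1,\sigma_2^2/L_2,(L_2\Delta^2)^{1/3}\}$ and $\lambda=\sqrt{\sigma/L_2}$. Replace $f_\xi(x)$ by $f_\xi(x_0+\lambda x)/(\sigma\lambda)$ and $\eta$ by $\eta/\sigma$. We may then assume
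\[
x_0=0,\qquad L_2=\sigma_1=\sigma_2=\Delta=1,
\]
and all results are stated in this normalization. We take $\eta\in(0,1)$ and set $s=\sqrt\eta/4$.

\paragraph{Probability.} The letters $C,c$ denote positive absolute constants. Given $\beta\in(0,1)$, let $\ell$ be an odd integer that is a sufficiently large constant multiple of $\log(2n/(\eta\beta))$. The notation $\Ot$ hides powers of $\ell$, and ``polynomial'' means polynomial in $n,\ell,1/\eta$. An event holds \emph{w.h.p.}\ if it fails with probability at most a polynomial times $e^{-c\ell}$. We use polynomially many such events, so they hold together with probability at least $1-\beta$. An algorithm is stopped if it exceeds its stated budget.

\paragraph{Finite differences.} To \emph{measure} $\ip{v}{\nabla f_\xi(x)}$ is to take a central difference with step $\delta$. The error is at most $\delta^2\|v\|^3/6$. Similarly, four evaluations measure $u^\top\nabla^2f_\xi(x)v$ within $\delta(\|u\|+\|v\|)^3/6$.

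Let $\Lambda\ge2$ bound the finitely many numbers $\|\nabla f_\xi(0)\|$ and $\|\nabla^2f_\xi(0)\|$. W.h.p.\ all points and directions used below have norm at most $e^{C\ell}$, and at such points the gradients have norm at most $\Lambda e^{C\ell}$. A quantity is \emph{negligible} if it is at most $\delta(\Lambda e^\ell)^C$. We take $\delta\le(\Lambda e^\ell)^{-C'd}$, with the absolute constant $C'$ chosen last. Thus $\Lambda$ affects $\delta$ but not the number of evaluations.

\paragraph{Standard facts.} We use the following; see \cite{Ver} for (F2) and (F3), and \cite{Tro} for (F4) and (F5).
\begin{itemize}
\item[(F1)] The \emph{center} of a finite list in a normed space is a member with the smallest median distance to the members. If more than half the list is within $\gamma$ of $\mu$, the triangle inequality puts the center within $3\gamma$ of $\mu$.
\item[(F2)] For at least $C(p+t)$ i.i.d.\ points in a $p$-dimensional space, with probability at least $1-e^{-t}$ the frequency of every halfspace is within $1/10$ of its probability.
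\item[(F3)] Let $G\in\R^{n\times k}$ have i.i.d.\ $\mathcal N(0,1/k)$ entries, let $W$ be a fixed subspace with $\dim W\le6$, and let $\kappa\le1$. If $k\ge C\ell/\kappa^2$, then w.h.p.\ $\|P_W(GG^\top-I)P_W\|\le\kappa$.
\item[(F4)] Independent centered symmetric $n\times n$ matrices satisfy $\E\|\sum X_i\|^2\le C\log(2n)\sum\E\|X_i\|^2$.
\item[(F5)] Independent $n\times n$ matrices with $0\preceq A_i\preceq I$ satisfy $\sum\E A_i\preceq2\sum A_i+\ell I$ with probability at least $1-ne^{-\ell/8}$. This is the matrix Chernoff bound, applied after appending $\ell$ copies of $I$ and whitening.
\end{itemize}

\section{The Algorithm Procedure and Main Results}

Assumptions \ref{as:lip}--\ref{as:var} are in force throughout.

\subsection{Low-rank Function Estimation}

\begin{proposition}\label{prop:HN}
If $r=1$, one may take $d=1$.
\end{proposition}
\begin{proof}
The Hartman--Nirenberg theorem \cite{HN} states that a complete connected $C^2$ hypersurface in $\R^{n+1}$ whose second fundamental form has rank at most one everywhere is a cylinder over a plane curve. The graph of $f_\xi$ is complete, and its second fundamental form is a multiple of $\nabla^2f_\xi$. So the graph is invariant under an $(n-1)$-dimensional space of translations, which contains no nonzero vertical vector. Hence $f_\xi(x+v)-f_\xi(x)$ is independent of $x$ for all $v$ in some hyperplane through the origin. That hyperplane lies in the kernel of every $\nabla^2f_\xi(x)$.
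\end{proof}

This fails for rank two. If $\chi$ is a smooth bump supported in $(0,1)$, then $\sum_{j\ge2}\chi(x_1-j)\sin x_j$ has $r=2$ and $d=n$; compare the example in \cite{Aki}.

Set $\theta=s^2/(4\ell)$ and $\epsilon=\theta/6$. The following estimate is the core of the paper.

\begin{theorem}\label{thm:function}
Let $d\le2$, $\|y\|\le1/\epsilon$ and $\sqrt\epsilon\le R\le1/\epsilon$. From $\Ot(n^2+n\eta^{-2})$ evaluations one can construct a function $\wh F$ such that, w.h.p.,
\[
|\wh F(x)-(F(x)-F(y))|\le\epsilon R\qquad\text{for all }x\in B(y,R).
\]
\end{theorem}

\begin{algorithm}[H]
\caption{Minimization on shrinking balls}\label{alg:ball}
Let $y_0=0$ and $R_j=2^{-j}/\theta$. Let $J$ be the first index with $R_J\le s$.
\begin{enumerate}
\item For $j=0,\dots,J-1$, construct $\wh F_j$ on $B(y_j,R_j)$ by Theorem \ref{thm:function}. Let $y_{j+1}$ minimize
\[
\wh F_j(x)+\sum_{i=0}^j\frac{\theta}{R_i}\|x-y_i\|^2
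\]
over this ball, up to an additive error $\epsilon R_j$.
\item From fresh samples, compute $g$ within $s^2/16$ of $\nabla F(y_J)$, and $H$ within $s/8$ of $\nabla^2F(y_J)$.
\item Output $y_J+p$, where $p$ minimizes $\|g+Hp\|$ over $\|p\|\le s$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that $r=1$, or more generally that $d\le2$. With probability at least $1-\beta$, a second-order $\eta$-stationary point can be found with
\[
\Ot\!\left(n/\eta^2\right)
\]
evaluations. This is achieved by Algorithm \ref{alg:ball} if $n\le\eta^{-2}$, and by Algorithm \ref{alg:cubic} below otherwise.
\end{theorem}

Conditioning on the success event gives a guarantee in conditional expectation, as in \cite{LPWY}.

\subsection{Zeroth-order Cubic Newton Method for Arbitrary Rank}

A \emph{query} is a map $q(\xi)=\tau^{-1}\nabla f_\xi(x)$ or $q(\xi)=\tau^{-1}(\nabla f_\xi(x)-\nabla f_\xi(x'))$ with $\E\|q-\E q\|^2\le1$. We require $1/\tau$, $\|x\|$ and $\|x'\|$ to be polynomially bounded.

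\begin{algorithm}[H]
\caption{Gradient estimation with parameter $m=K^2$, where $K$ is a power of two}\label{alg:grad}
\textbf{Setup.} For each $k\in\{1,2,4,\dots,K\}$, draw a \emph{pool} of $Cn\ell$ independent \emph{blocks}. A block consists of $m/k$ independent pairs $(\xi,G)$, where $G\in\R^{n\times k}$ is standard Gaussian and independent of $\xi$.

\textbf{On a query $q$:}
\begin{enumerate}
\item Measure $q(\xi)$ for $\ell$ fresh samples. Let $a$ be the point of $n^{-1/2}\mathbb Z^n$ nearest to their center. Write $X(\xi)=q(\xi)-a$.
\item For each $k=2,4,\dots,K$, draw $m\ell$ fresh samples. For each sample, measure $Y=\ip{w}{X(\xi)}$ with a fresh standard Gaussian $w$. With probability $\min\{1,k(1+Y^2)/m\}$, accept the sample and measure all of $X(\xi)$. Let $U_k$ be the span of the vectors so measured at levels up to $k$.
\item Put $U_1=\{0\}$, $U_{2K}=\R^n$ and $E_k=U_{2k}\cap U_k^\perp$. From pool $k$, draw $C(\dim E_k+\ell)$ blocks uniformly with replacement. For each of them, use Lemma \ref{lem:track} to compute
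\begin{equation}\label{eq:Z}
Z=a+\frac1m\sum_{(\xi,G)\text{ in the block}}GG^\top X(\xi).
\end{equation}
\item Let $\wh\mu_k\in E_k$ minimize $\sup_{v\in E_k,\|v\|=1}|\med_Z\ip{v}{Z}-\ip{v}{\wh\mu_k}|$, where the median is over the blocks drawn from pool $k$. Return $\sum_k\wh\mu_k$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:grad}
Let $m$ and $Q$ be polynomially bounded. Suppose that $Q$ queries are chosen adaptively from a fixed family of at most $e^{n\ell}$ queries. W.h.p., Algorithm \ref{alg:grad} returns each mean $\E q$ within $C\sqrt{\ell/m}$, and its number of evaluations is both
\[
\Ot\big(ndm+Qd(m+n\sqrt m)\big)\qquad\text{and}\qquad\Ot(Qnm).
\]
\end{theorem}

\begin{algorithm}[H]
\caption{Zeroth-order cubic Newton method with stored samples}\label{alg:cubic}
Let $T=\lceil2s^{-3}\rceil$, $J=\lceil\log_2(1/s)\rceil$ and $\tau_j=2^{j+1}s$. For $0\le j\le J$, set up a copy of Algorithm \ref{alg:grad} whose parameter $m_j$ is the least power of four above $C\ell^3\tau_j^2/s^4$. For $t=0,\dots,T-1$:
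\begin{enumerate}
\item Let $\bar x_t$ be the point of $\frac{s}{8\sqrt n}\mathbb Z^n$ nearest to $x_t$. Let $j\le J$ be the largest index with $2^j\mid t$.
\item If $j=J$, estimate $\nabla F(\bar x_t)$ and $\nabla^2F(\bar x_t)$, and call the results $\bar g_t$ and $H_t$. If $j<J$, estimate the increments of $\nabla F$ and $\nabla^2F$ from $\bar x_{t-2^j}$ to $\bar x_t$, and add them to $\bar g_{t-2^j}$ and $H_{t-2^j}$ to obtain $\bar g_t$ and $H_t$. For gradients, use copy $j$ with $\tau=\tau_j$ and multiply its answer by $\tau_j$. For Hessians, use Lemma \ref{lem:hess} with accuracy $s/(8\ell)$.
\item Put $g_t=\bar g_t+H_t(x_t-\bar x_t)$. Let $p_t$ minimize $\ip{g_t}{p}+\frac12p^\top H_tp+\frac23\|p\|^3$.
\item If $\|p_t\|\le s$, output $x_t+p_t$. Otherwise set $x_{t+1}=x_t+sp_t/\|p_t\|$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:cubic}
With probability at least $1-\beta$, Algorithm \ref{alg:cubic} outputs a second-order $\eta$-stationary point after
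\[
\Ot\left(\min\left\{\frac d{\eta^3}+\frac{nd}{\eta^2},\ \frac n{\eta^3}+\frac{nr}{\eta^2}\right\}\right)
\]
evaluations.
\end{theorem}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $n\le\eta^{-2}/2000$. Suppose that a randomized algorithm makes at most $Q$ evaluations and, on every normalized instance with $r=1$, returns $\wh x$ with $\|\nabla F(\wh x)\|\le\eta$ with probability at least $2/3$. Then $Q\ge cn/\eta^2$.
\end{theorem}

The algorithm here may choose indices adaptively and revisit them without restriction.

\section{Algorithm Analysis}

\subsection{Hessian Estimation}

We recover component Hessians with the randomized range finder \cite{HMT}.

\begin{lemma}\label{lem:hess}
Let $Y(\xi)$ be $\nabla^2f_\xi(x)$ or $\nabla^2f_\xi(x)-\nabla^2f_\xi(x')$, with $\E\|Y-\E Y\|^2\le\tau^2$. For polynomially bounded $\tau$ and $1/\gamma$, a symmetric matrix within $\gamma$ of $\E Y$ can be found w.h.p.\ with $\Ot(nr(1+\tau^2/\gamma^2))$ evaluations.
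\end{lemma}
\begin{proof}
Let $H$ be one component Hessian, and let $\Omega\in\R^{n\times r}$ be standard Gaussian. Measure $H\Omega$, with error $E$. Let the columns of $O$ be an orthonormal basis of the range of $H\Omega+E$, and measure $O^\top H$. This takes $O(nr)$ evaluations.

Choose $U\in\R^{n\times r}$ with orthonormal columns and $H=HUU^\top$. Then $H=H\Omega(U^\top\Omega)^{-1}U^\top$, so
\[
(I-OO^\top)H=-(I-OO^\top)E(U^\top\Omega)^{-1}U^\top .
\]
The norm of each row of $(U^\top\Omega)^{-1}$ is distributed as $1/|\mathcal N(0,1)|$. So w.h.p.\ the right side is negligible. Symmetrizing the measured $OO^\top H$ therefore recovers $H$ with negligible error.

By (F4) and Markov's inequality, the mean of $\lceil C\ell\tau^2/\gamma^2\rceil$ copies of $Y$ is within $\gamma/4$ of $\E Y$ with probability at least $3/4$. Take the center of $\ell$ such means and apply (F1).
\end{proof}

\subsection{Function Estimation}

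This subsection proves Theorem \ref{thm:function}. Translate $y$ to the origin and subtract $f_\xi(0)$ from each component, which costs one evaluation per sample used. Let $M$ be the least integer with $2^M\ge C\sqrt\ell/\epsilon$, and put $\zeta=2^{-M}R$. Then $M\le\ell$ and $e^{-\ell}\le\zeta\le\min\{1,R^3\}$.

\paragraph{Searching for the nonlinear directions.} Fix $\xi$ and $G\in\R^{n\times k}$ with $k,\|G\|\le e^\ell$. Let $b$ be the measured gradient of $v\mapsto f_\xi(Gv)$ at $0$, and put
\[
u(v)=f_\xi(Gv)-\ip bv,\qquad V=G^\top V_\xi .
\]
The search starts from $S=\{0\}\subseteq\R^k$ and runs in rounds. Each round draws a list of test points of norm at most $e^\ell$, by a rule specified later. If every test point satisfies
\begin{equation}\label{eq:test}
|u(v)-u(P_Sv)|\le\zeta,
\end{equation}
the search stops. Otherwise it takes a violating $v$ and bisects the segment $[P_Sv,v]$ a total of $C\ell$ times, always keeping a half with the larger absolute increment of $u$. It measures $\nabla u$ at the final midpoint and adds this vector to $S$.

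\begin{lemma}\label{lem:search}
The search has at most three rounds. It uses $O(k+\ell)$ evaluations, plus two per test point. At the start of each round there is a subspace $V'\supseteq S$, determined by $V$ and $S$, such that $\dim V'\le2$, $\|P_{V'}-P_V\|$ is negligible, and
\begin{equation}\label{eq:ridge}
|u(v)-u(P_{V'}v)|\le\zeta\qquad\text{whenever }\|v\|\le e^\ell .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:span}, $\nabla u$ is everywhere at negligible distance from $V$. We show by induction that $S$ has an orthonormal basis at negligible distance from $V$.

Given this, $V'=S\oplus(V\cap S^\perp)$ has the same dimension as $V$, and $\|P_{V'}-P_V\|$ is negligible. The component of $\nabla u$ orthogonal to $V'$ is then negligible on $B(0,e^\ell)$, which gives \eqref{eq:ridge}. If $\dim S=\dim V$, then $V'=S$ and no test fails. This bounds the number of rounds.

For the induction step, let $v$ violate \eqref{eq:test}, and put $\chi(t)=u(P_Sv+t(v-P_Sv))$. On every interval kept by the bisection, the difference quotient of $\chi$ exceeds $\zeta$ in absolute value. Since $\chi''$ is $e^{C\ell}$-Lipschitz, the final midpoint has $|\chi'|\ge\zeta/2$. As $v-P_Sv\perp S$, the gradient there has a component of norm at least $\zeta e^{-\ell}/2$ orthogonal to $S$. So the Gram--Schmidt step multiplies distances to $V$ by at most $(\Lambda e^\ell)^C$, and they remain negligible.
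\end{proof}

\paragraph{The reference component.} We first learn one component accurately.

\begin{lemma}\label{lem:anchor}
For any index $\xi'$, $\Ot(n+\eta^{-2})$ evaluations give a function $A$ such that, w.h.p.,
\[
|A(z)-f_{\xi'}(z)|\le C\zeta\qquad\text{whenever }\|z\|\le e^\ell\text{ and }\|P_{V_{\xi'}}z\|\le19R .
\]
\end{lemma}
\begin{proof}
Put $\rho=\zeta^{1/3}\le R$. Run the search with $G=I$, using $\lceil C\ell R^2/\rho^2\rceil$ test points from $\mathcal N(0,R^2I)$ in each round. Since $\dim V'\le2$, w.h.p.\ their projections are $c\rho$-dense in the ball of radius $22R$ in $V'$, for a small constant $c$.

Consider the last round. The function $e(v)=u(v)-u(P_Sv)$ on $V'$ has a $2$-Lipschitz Hessian. By \eqref{eq:test} and \eqref{eq:ridge}, $|e|\le2\zeta$ at the projected test points. On a ball of radius $\rho$, $e$ is within $\rho^3/3$ of a quadratic polynomial $p$. Markov's polynomial inequality gives $\sup\|\nabla p\|\le4\sup|p|/\rho$ on that ball, so $\sup|p|$ is at most twice the maximum of $|p|$ over the projected test points in it. Hence $|e|\le C\zeta$ on the ball of radius $20R$ in $V'$.

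Tabulate $u$ on a grid of mesh $\rho$ covering the ball of radius $20R$ in $S$. Let $\wh u$ be the piecewise tensor-product quadratic interpolant, set to zero outside the grid. Its error on that ball is at most $C\rho^3$. By \eqref{eq:ridge}, $A(z)=\ip bz+\wh u(P_Sz)$ has the required accuracy. The cost is $\Ot(n+R^2/\rho^2)$, and $R^2/\rho^2=R^{4/3}2^{2M/3}=\Ot(\eta^{-2})$.
\end{proof}

\paragraph{One component at resolution $h$.} Draw $\xi'$ uniformly and construct $A$. For an independent uniform $\xi$, write $\psi=f_\xi-f_{\xi'}$. Assumption \ref{as:var} gives
\begin{equation}\label{eq:psi}
\E\|\nabla\psi(z)\|^2\le2\qquad\text{for every fixed }z.
\end{equation}
For $\zeta\le h\le R$, we construct an approximation $\wh\psi_h$ of $\psi$ as follows.

Let $k=\lceil C\ell R^2/h^2\rceil$, and let $G\in\R^{n\times k}$ have i.i.d.\ $\mathcal N(0,1/k)$ entries. Run the search for $(\xi,G)$. In each round, draw a uniformly shifted cubic grid of mesh $h$ in $S$. Let $\pi(v)$ be obtained from $v$ by rounding $P_Sv$ to the nearest grid point and keeping $P_{S^\perp}v$. The test points are $\pi(v)$ for $k$ independent draws $v\sim\mathcal N(0,4R^2I_k)$.

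After the last round, tabulate $u$ at the points of its grid that have norm at most $10R$. Draw independent $w_1,\dots,w_\ell\sim\mathcal N(0,I_k)$ and define
\begin{equation}\label{eq:psihat}
v_i=\pi(G^\top x+hw_i),\qquad
\wh\psi_h(x)=\med_{i\le\ell}\big\{u(P_Sv_i)+\ip b{v_i}-A(Gv_i)\big\}.
\end{equation}
Values of $u$ missing from the table are read as zero. The construction costs $\Ot(R^2/h^2)$ evaluations, and computing $\wh\psi_h(x)$ needs no further ones.

\begin{lemma}\label{lem:one}
Fix $x\in B(0,R)$. There is a random variable $\psi_h^\circ$, determined by $(\xi',A)$, $\xi$ and the randomness of the construction, such that $\wh\psi_h(x)=\psi_h^\circ$ w.h.p.\ and $\E|\psi_h^\circ-\psi(x)|^2\le Ch^2$.
\end{lemma}
\begin{proof}
Let $W$ be the span of $V_\xi$, $V_{\xi'}$, $\nabla\psi(0)$ and $x$, and let $P=P_W$. Then $\dim W\le6$, and $\psi=\psi\circ P$ by \eqref{eq:span}. By (F3), the event
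\[
\mathcal G=\{\|P(GG^\top-I)P\|\le h/(2R)\}
\]
holds w.h.p. On $\mathcal G$ we have $\|PG\|^2\le3/2$, $\|G^\top x\|\le5R/4$ and $\|P(GG^\top x-x)\|\le h/2$.

\emph{Step 1: most entries of the median are accurate.} In any round, let
\[
\mathcal B=\{v:\ |u(P_{V'}\pi(v))-u(P_S\pi(v))|>2\zeta\}.
\]
Since $S\subseteq V'$, membership in $\mathcal B$ depends only on $P_{V'}v$. By \eqref{eq:ridge}, a draw from $\mathcal B$ produces a failed test. So w.h.p.\ the set $\mathcal B$ of the last round has $\mathcal N(0,4R^2I)$-measure at most $\ell/k$.

After projection onto $V'$, the density of $\mathcal N(G^\top x,h^2I)$ is at most $C(R/h)^2$ times that of $\mathcal N(0,4R^2I)$. This uses $\dim V'\le2$ and $h\le R$. If the constant in $k$ is large, then $G^\top x+hw_i\in\mathcal B$ with probability at most $0.01$.

By Markov's inequality, the bounds $\|P_Sw_i\|\le7$ and $\|PGw_i\|\le16$ fail with total probability at most $2/49+9/256$. When they hold, $\|P_Sv_i\|\le10R$ and $\|PGv_i\|\le19R$. Thus, independently for each $i$ and with probability at least $0.9$, the set $\mathcal B$ is avoided and both of these last bounds hold. Also $\|v_i\|,\|Gv_i\|\le e^\ell$ w.h.p. By \eqref{eq:ridge} and Lemma \ref{lem:anchor}, w.h.p.\ at least $3\ell/4$ entries in \eqref{eq:psihat} are within $C\zeta$ of the corresponding $\psi(Gv_i)$.

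At least $\ell/4$ of these accurate entries lie weakly on each side of the median. Hence
\begin{equation}\label{eq:medbound}
|\wh\psi_h(x)-\psi(x)|^2\le C\zeta^2+\frac C\ell\sum_{i=1}^\ell|\psi(Gv_i)-\psi(x)|^2 .
\end{equation}
Set $\psi_h^\circ=\wh\psi_h(x)$ if $\mathcal G$ and \eqref{eq:medbound} hold, and $\psi_h^\circ=\psi(x)$ otherwise.

\emph{Step 2: $\E[\mathbf 1_{\mathcal G}|\psi(Gv_i)-\psi(x)|^2]\le Ch^2$.} The map $\pi$ comes from one of at most three rounds. It therefore suffices to bound this expectation with the map $\pi$ of a fixed round, on the event that this round starts.

Condition on everything before that round. The shift of the grid is uniform, so the rounding displacement $v_i-(G^\top x+hw_i)$ is independent of $w_i$, and its norm is at most $h$. Condition on it as well. Then $P(Gv_i-x)$ is Gaussian on $W$, with mean of norm at most $2h$ and covariance between $h^2I/2$ and $3h^2I/2$. Its density is at most $C$ times that of $2hPw$, where $w\sim\mathcal N(0,I_n)$ is independent of everything else. The expectation is therefore at most
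\begin{align*}
C\,\E|\psi(x+2hPw)-\psi(x)|^2
&\le Ch\int_0^{2h}\E\big[\|Pw\|^2\,\|\nabla\psi(x+tPw)\|^2\big]\,dt\\
&\le Ch\int_0^{2h}\E\|\nabla\psi(x+2tPw)\|^2\,dt .
\end{align*}
The last inequality holds because, in dimension at most six, $\|z\|^2$ times the density of $\mathcal N(0,I)$ is at most $C$ times the density of $\mathcal N(0,4I)$. Finally, $\nabla\psi(x+2tPw)=\nabla\psi(x+2tw)$, and the point $x+2tw$ is independent of $(\xi,\xi')$. So \eqref{eq:psi} bounds the integrand by $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:function}]
Draw one reference $\xi'$ and construct $A$. Let $h_i=2^{-i}R$ for $0\le i\le M$. At level $i$, draw $4^{M-i}$ fresh samples. For each sample construct both $\wh\psi_{h_i}$ and $\wh\psi_{h_{i-1}}$, with the convention $\wh\psi_{h_{-1}}=0$. Let $D_i$ be the average of $\wh\psi_{h_i}-\wh\psi_{h_{i-1}}$ over these samples, and let $D=\sum_iD_i$. The total cost is
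\[
\Ot\Big(n+\eta^{-2}+\sum_{i=0}^M4^{M-i}4^i\Big)=\Ot(n+\eta^{-2}).
\]

Fix $x\in B(0,R)$, and let $D^\circ$ be $D(x)$ with every $\wh\psi_h(x)$ replaced by $\psi_h^\circ$. Then $D(x)=D^\circ$ w.h.p. Given $(\xi',A)$, the samples contribute independently and the expectations telescope:
\[
\E[D^\circ\mid\xi',A]=\E[\psi^\circ_\zeta\mid\xi',A],\qquad\text{while}\qquad
\E[\psi(x)\mid\xi',A]=F(x)-f_{\xi'}(x).
\]
A summand at level $i$ has second moment at most $Ch_i^2$. This follows from Lemma \ref{lem:one}, together with $\E\psi(x)^2\le2R^2$ for $i=0$. Adding the squared bias and the variances gives
\begin{equation}\label{eq:mlmc}
\E\big|D^\circ-(F(x)-f_{\xi'}(x))\big|^2\le C\zeta^2+C\sum_{i=0}^M\frac{h_i^2}{4^{M-i}}\le C\ell\zeta^2 .
\end{equation}

Take a $\zeta$-net of $B(0,R)$ with at most $(3\cdot2^M)^n\le e^{n\ell}$ points, and let $\bar x$ be the net point nearest to $x$. Consider the estimate $x\mapsto A(x)+D(\bar x)$. For each net point $\bar x$, the following hold together with probability at least $3/4$:
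\begin{itemize}
\item $A$ satisfies Lemma \ref{lem:anchor};
\item $D(\bar x)$ is within $C\sqrt\ell\zeta$ of $(F-f_{\xi'})(\bar x)$, by \eqref{eq:mlmc};
\item the gradient and Hessian of $F-f_{\xi'}$ at $\bar x$ have norm at most $10$, by Assumption \ref{as:var}.
\end{itemize}
In that case $F-f_{\xi'}$ varies by at most $C\zeta$ on the cell of $\bar x$, since $\zeta\le1$. So the estimate is within $C\sqrt\ell\zeta\le\epsilon R$ of $F$ on the whole cell.

Let $\wh F$ be the pointwise median of $Cn\ell$ independent estimates, each with its own reference. By Hoeffding's inequality and a union bound, w.h.p.\ a strict majority is accurate on every cell.
\end{proof}

\subsection{Convergence Analysis for Algorithm \ref{alg:ball}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:HN}, we may assume $d\le2$. For $n>\eta^{-2}$ the claim follows from Theorem \ref{thm:cubic}, which is proved independently below. Let $n\le\eta^{-2}$.

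Since $J+1\le\ell$, Step 1 of Algorithm \ref{alg:ball} costs $\Ot(n\eta^{-2})$. In Step 2, let $g$ be the center of $\ell$ means of $\lceil Cs^{-4}\rceil$ measured gradients, and obtain $H$ from Lemma \ref{lem:hess}. This also costs $\Ot(n\eta^{-2})$. Assume from now on that all estimates are accurate.

Let $\Phi_{-1}=F$ and $\Phi_j(x)=\Phi_{j-1}(x)+\theta\|x-y_j\|^2/R_j$. We claim that
\begin{equation}\label{eq:inv}
\Phi_{j-1}(y_j)\le\inf\Phi_{j-1}+\theta R_j\qquad(0\le j\le J).
\end{equation}
For $j=0$ this holds because $\theta R_0=1$. If it holds for $j$, then every $x\notin B(y_j,R_j)$ satisfies
\[
\Phi_j(x)>\inf\Phi_{j-1}+\theta R_j\ge\Phi_j(y_j).
\]
So $\Phi_j$ attains its global minimum in that ball. For $j<J$, Theorem \ref{thm:function} then gives $\Phi_j(y_{j+1})\le\min\Phi_j+3\epsilon R_j=\min\Phi_j+\theta R_{j+1}$. This proves \eqref{eq:inv}.

Let $x^*\in B(y_J,R_J)$ minimize $\Phi_J$. Then $\|x^*-y_i\|\le2R_i$ for all $i$. The optimality conditions and $R_J>s/2$ give
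\[
\|\nabla F(x^*)\|\le4\theta(J+1)\le s^2,\qquad
\nabla^2F(x^*)\succeq-\frac{4\theta}{R_J}I\succeq-2sI .
\]
For every $\|p\|\le s$,
\[
\|\nabla F(y_J+p)-g-Hp\|\le\Big(\frac1{16}+\frac18+\frac12\Big)s^2<s^2 .
\]
The vector $x^*-y_J$ is feasible in Step 3, so the output $\wh x$ has $\|\nabla F(\wh x)\|\le3s^2\le\eta$. Finally, $\|\wh x-x^*\|\le2s$ gives $\nabla^2F(\wh x)\succeq-4sI=-\sqrt\eta\,I$.
\end{proof}

\subsection{Gradient Estimation}

\begin{lemma}\label{lem:track}
Fix a stored pair $(\xi,G)$ with $k$ columns. For polynomially many adaptive queries $q$, w.h.p.\ each $G^\top q(\xi)$ can be computed within $2e^{-\ell}$. Each call costs $O(\min\{d,k\}+\ell)$ evaluations, except for at most $d+1$ calls that cost $O(k+\ell)$.
\end{lemma}
\begin{proof}
Keep a subspace $S\subseteq\R^k$, initially $\{0\}$. For $z=G^\top q(\xi)$, measure $P_Sz$ along an orthonormal basis of $S$, obtaining $\wh z$. Then measure $\ip{w}{z-\wh z}$ for $\ell$ fresh standard Gaussian vectors $w$. If all results have absolute value at most $e^{-\ell}$, return $\wh z$. Otherwise measure all of $z$, return the result, and add it to $S$.

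W.h.p., a passed test implies $\|z-\wh z\|\le2e^{-\ell}$, and a failed test implies that the added vector is at distance at least $e^{-\ell}/(4\ell)$ from $S$. So $d+2$ added vectors would span a parallelepiped of volume at least $(e^{-\ell}/(4\ell))^{d+2}$. By \eqref{eq:span}, however, they lie within $\delta e^{C\ell}$ of $G^\top(V_\xi+\R\nabla f_\xi(0))$, which has dimension at most $d+1$. The volume is thus at most $\delta(\Lambda e^{C\ell})^{d+2}$, contradicting the choice of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
\emph{The pools.} Fix a query $q$ in the family, a lattice point $a$ with $\|a-\E q\|\le10$, and a level $k$. The blocks of pool $k$ define i.i.d.\ vectors $Z$ through \eqref{eq:Z}. There are at most $e^{3n\ell}$ triples $(q,a,k)$. By (F2), w.h.p.\ the frequency of every halfspace in the pool is within $1/10$ of its probability, for all triples at once. This event does not depend on how the queries are chosen. Fix pools for which it holds, and consider one query, with $\mu=\E q$.

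\emph{Step 1.} By Chebyshev's inequality and (F1), w.h.p.\ $\|a-\mu\|\le10$. Hence $\E\|X\|^2\le101$.

\emph{Step 2.} Put $B=m/k$. Given $X$, the acceptance probability lies between $c\min\{1,(1+\|X\|^2)/B\}$ and $C(1+\|X\|^2)/B$. So w.h.p.\ level $k$ accepts at most $Ck\ell$ samples, and $\dim U_k\le Ck\ell$ for $k\le K$.

Apply (F5) to the $m\ell$ matrices $A_i=\mathbf 1_{\{i\text{ accepted}\}}X_iX_i^\top/(1+\|X_i\|^2)$. They satisfy $\E A_i\succeq c\,\E[XX^\top/(B+\|X\|^2)]$. For a unit vector $v\perp U_k$, the sum $\sum v^\top A_iv$ is negligible. Therefore, w.h.p.,
\begin{equation}\label{eq:band}
\Gamma(v):=\E\frac{\ip vX^2}{B+\|X\|^2}\le\frac Cm\qquad\text{for all unit }v\perp U_k .
\end{equation}
For $k=1$ this holds trivially.

\emph{The law of a block.} Fix any unit vector $v$ with $\Gamma(v)\le C/m$, and consider an independently drawn block. Then
\[
\ip v{Z-\mu}=\frac1B\sum_{i=1}^B\ip v{X_i-\E X}+\frac1m\sum_{i=1}^Bv^\top(G_iG_i^\top-kI)X_i .
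\]
The second term is centered and has variance at most $2Bk\,\E\|X\|^2/m^2\le C/m$. Split the first term according to whether $\|X_i\|^2\le B$, centering each part. We have
\[
\E\big[\ip vX^2\mathbf 1_{\|X\|^2\le B}\big]\le2B\,\Gamma(v),\qquad
\E\big[|\ip vX|\mathbf 1_{\|X\|^2>B}\big]\le\sqrt{2\,\Gamma(v)\,\E\|X\|^2},
\]
the second by Cauchy--Schwarz. Together these give $\E|\ip v{Z-\mu}|\le C_1/\sqrt m$ for an absolute constant $C_1$.

\emph{Steps 3 and 4.} For every unit $v\in E_k$, each of the two halfspaces $\{z:\pm\ip v{z-\mu}>10C_1/\sqrt m\}$ has probability at most $0.1$ under the law of a block. Its frequency in the pool is thus at most $0.2$. Apply (F2) in $E_k$ to the drawn blocks. W.h.p.\ the frequency among them is at most $0.3$, simultaneously for all $v$.

So every directional median is within $C/\sqrt m$ of $\ip v\mu$. The errors from Lemma \ref{lem:track} add at most $1/\sqrt m$. Comparing $\wh\mu_k$ with $P_{E_k}\mu$ gives $\|\wh\mu_k-P_{E_k}\mu\|\le C/\sqrt m$. The spaces $E_k$ form an orthogonal decomposition of $\R^n$ into at most $\ell$ parts, which proves the accuracy claim.

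\emph{Cost.} Steps 1 and 2 cost $\Ot(m+nK)$ per query. Step 3 calls Lemma \ref{lem:track}
\[
\sum_kC(\dim E_k+\ell)\frac mk=\Ot(m+n\sqrt m)
\]
times, because $\dim E_k\le Ck\ell$ for $k<K$ and $\dim E_K\le n$. Over the whole run, the exceptional calls cost at most $\sum_kCn\ell(m/k)(d+1)(k+\ell)=\Ot(ndm)$. This is the first bound. For the second, charge $O(k+\ell)$ to every call and use $\sum_k\dim E_k=n$.
\end{proof}

\subsection{Convergence Analysis for Algorithm \ref{alg:cubic}}

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
\emph{Accuracy.} At a level $j<J$, the two lattice points are at distance at most $\tau_j$. Integrating the Hessian and using Assumption \ref{as:var}, the gradient increment has variance at most $\tau_j^2$. By Assumption \ref{as:lip}, the Hessian increment deviates from its mean by at most $2\tau_j$. At level $J$, both variances are at most $1\le\tau_J^2$.

All lattice points used lie in $B(0,(T+1)s)$. So each copy of Algorithm \ref{alg:grad} receives queries from a fixed family of at most $e^{n\ell}$ queries. Each of $\bar g_t$ and $H_t$ is a sum of at most $J+1\le\ell$ estimates. By Theorem \ref{thm:grad} and Lemma \ref{lem:hess}, w.h.p.\ their errors at $\bar x_t$ are at most $s^2/16$ and $s/8$. Since $\|x_t-\bar x_t\|\le s/8$,
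\begin{equation}\label{eq:err}
\|g_t-\nabla F(x_t)\|\le s^2/8,\qquad\|H_t-\nabla^2F(x_t)\|\le s/4 .
\end{equation}

\emph{Descent.} By \cite{NP}, a global minimizer $p_t$ of the cubic model satisfies
\[
g_t=-A_tp_t,\qquad A_t:=H_t+2\|p_t\|I\succeq0 .
\]
Suppose that $\|p_t\|>s$, and put $\alpha=s/\|p_t\|$. Then
\[
\ip{g_t}{\alpha p_t}+\tfrac12\alpha^2p_t^\top H_tp_t
=-\big(\alpha-\tfrac12\alpha^2\big)p_t^\top A_tp_t-\|p_t\|s^2\le-s^3 .
\]
With \eqref{eq:err} and Taylor's theorem, $F(x_{t+1})-F(x_t)\le(-1+\frac18+\frac18+\frac16)s^3<-s^3/2$. Since $\Delta=1$, this cannot happen $T$ times. So some iteration has $\|p_t\|\le s$, and then
\[
\|\nabla F(x_t+p_t)\|\le\big(2+\tfrac18+\tfrac14+\tfrac12\big)s^2\le\eta,\qquad
\nabla^2F(x_t+p_t)\succeq-\big(2+\tfrac14+1\big)sI\succeq-\sqrt\eta\,I .
\]

\emph{Cost.} Level $j$ occurs $O(2^{-j}s^{-3})$ times. Also $m_j=\Ot(4^js^{-2})$ and $2^J\le2/s$. The first bound of Theorem \ref{thm:grad} gives a gradient cost of
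\[
\sum_{j\le J}\Ot\big(nd\,4^js^{-2}+d\,2^js^{-5}+nd\,s^{-4}\big)=\Ot(ds^{-6}+nds^{-4}).
\]
The second bound gives $\sum_j\Ot(n2^js^{-5})=\Ot(ns^{-6})$. The Hessians cost $\sum_j\Ot(2^{-j}s^{-3}\,nr4^j)=\Ot(nrs^{-4})$. Substituting $s^2=\eta/16$ and using $r\le d$ finishes the proof.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\phi(t)=(\sqrt{1+t^2}-1)/2$. It satisfies $|\phi'|\le1/2$, $0\le\phi''\le1/2$, $|\phi'''|\le1$ and $\phi(t)\ge(|t|-1)/2$. Draw $\omega$ uniformly from $\{\pm20\eta/\sqrt n\}^n$. For $N$ a multiple of $n$, put
\[
f_\xi(x)=\phi(x_{i(\xi)})+\ip{b_\xi}x,\qquad i(\xi)\equiv\xi\pmod n,
\]
where, given $\omega$, the $b_\xi$ are independent with law $\mathcal N(\omega,I/(8n))$.

Let $\bar b$ be the mean of the $b_\xi$. For $N$ large, with probability at least $0.99$,
\[
\|\bar b-\omega\|_\infty\le\eta/\sqrt n,\qquad\frac1N\sum_\xi\|b_\xi-\bar b\|^2\le\frac14 .
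\]
On this event $n\|\bar b\|_\infty\le21\eta\sqrt n\le1/2$, so $F\ge-1/2$, while $F(0)=0$. The other normalized assumptions hold with $r=1$ by the bounds on $\phi$.

Put $\wh\omega_i=-\phi'(\wh x_i)/n$, so that $\nabla F(\wh x)=\bar b-\wh\omega$. If the event above holds and the algorithm succeeds, then $\|\wh\omega-\omega\|\le2\eta$. In that case at most a fraction $0.01$ of the signs of $\wh\omega$ are wrong. The expected fraction of wrong signs is therefore at most $0.01+0.01+1/3<0.45$.

An evaluation reveals only $\ip{b_\xi}x$. Orthogonalize $x$ against the earlier points queried with the same index. Given $\omega$ and the past, the new information is then either nothing or one draw from $\mathcal N(\ip w\omega,1/(8n))$, where the unit vector $w$ is determined by the past. Flipping the sign of $\omega_i$ changes this law by a Kullback--Leibler divergence of $6400\eta^2w_i^2$.

By the chain rule, the divergence between the two transcripts, averaged over $i$ and $\omega$, is at most $6400\eta^2Q/n$. If $Q\le n/(320000\eta^2)$, Pinsker's and Jensen's inequalities bound the average total variation distance by $0.1$. Every estimator then has an expected fraction of wrong signs of at least $0.45$, a contradiction.
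\end{proof}

\section{Conclusion}

For components with rank-one Hessians and $n\lesssim\eta^{-2}$, the evaluation complexity of finding a second-order $\eta$-stationary point of \eqref{eq:obj} is $n/\eta^2$ up to logarithms. The same holds for $d=2$, and for every fixed $d$ when $\eta^{-1}\le n\lesssim\eta^{-2}$. We have not determined whether the term $\eta^{-3}$ is necessary for $d=3$, nor the complexity when the Hessian ranges rotate so that $d\gg r$. It also remains open whether the rate of Theorem \ref{thm:main} can be attained in polynomial time.

\end{document}
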